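# Five Classes Survive: Iterated Hard-Label Supervision and the Gaussian Propeller

Claude

*Autonomous unpublished manuscript*

## Abstract

In weak-to-strong generalization a student learns from a teacher's hard pseudolabels, and may then become the next teacher. We ask how many classes survive this repetition, for minimum-norm interpolators in the bi-level Gaussian ensemble of Wu and Sahai. We work in a regime where any fixed number of transfers is asymptotically perfect. With at most five classes, the true rule survives for polynomially many generations. With six or more, it is lost within polylogarithmically many, even if the first teacher is the ground truth. However many classes there are, a bounded number of them end up with essentially all the predictions.

The reason is that each generation takes an ascent step for the Gaussian propeller problem of Khot and Naor. The global optimum of that problem was recently determined. We study its local optima. In every dimension they have a bounded number of cells, and stable partitions into equally likely cells exist only up to five cells.

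## 1 Introduction

Burns et al. (2023) proposed training a strong model on the labels of a weaker one, and also repeating the step, so that each student supervises its successor. Wu and Sahai (2024) analyzed one such step for overparameterized linear classifiers with binary or multilabel supervision. For multiclass problems they observed that one-hot labels are sparse, and so can require more data than richer supervision.

Suppose that data is plentiful, so that sparsity is no obstacle and a single transfer succeeds. *How many classes can a line of students pass down through one-hot labels?* For equally likely classes, the answer is five. We first review the closest work.

**Multiclass interpolation.** Subramanian et al. (2022) and Wu and Sahai (2023) determined when minimum-norm interpolation learns an argmax rule from clean labels in the bi-level ensemble. Their thresholds concern a polynomially growing number of classes, and they treat all fixed numbers alike.

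**Repeated self-training.** In regression, repeated distillation acts as a spectral filter (Mobahi et al., 2020). Wu, Yang and Sun (2026) analyze chains of ridgeless regressors with fresh data and spiked covariance, where the loss comes from gradual shrinkage of the signal. Shrinkage does not affect an argmax. Shumailov et al. (2024) describe the loss of rare outcomes through resampling. Resampling alone needs order $m$ generations to remove a class of constant frequency from batches of size $m$.

For binary mixtures, self-training can boost a weak classifier (Frei et al., 2022), and it can worsen the bias term when the data are imbalanced (Takanami et al., 2025). Wang et al. (2022) observed empirically that pseudolabels can be imbalanced even on balanced data. We prove that such imbalance arises spontaneously in an exactly symmetric model.

**The propeller problem.** Khot and Naor (2009) asked which partition $(\Omega_j)$ of Gaussian space maximizes $\sum_j\|\mathbb E[g1_{\Omega_j}]\|^2$. They conjectured that three planar sectors are optimal. Heilman, Jagannath and Naor (2013) proved this in $\mathbb R^3$, and noted that the regular tetrahedral partition is another critical point. OpenAI (2026) proved it in all dimensions. Paes Leme et al. (2025) study related problems of allocating variance to maximize a Gaussian maximum.

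These works concern global optima. The propeller proofs compare a candidate with the partition obtained by merging or deleting cells. Such comparisons are unavailable at a local optimum, which is where a learning process stops.

### 1.1 Contributions

We prove a sharp threshold between five and six classes (Theorem 3.1), and a bound on the number of survivors that does not depend on the number of classes (Theorem 3.2). Both concern the finite-sample interpolators themselves. They rest on a geometric theorem about local optima of the propeller problem (Theorem 3.4). Our bound on the number of survivors is a large absolute constant. We conjecture that it can be taken to be five, but do not prove this.

## 2 Preliminaries and setup

### 2.1 Data model

We use the bi-level ensemble and the 1-sparse labels of Wu and Sahai (2024).

**Definition 1 (Bi-level ensemble).** Let $d=\lfloor n^p\rfloor$, $s=\lfloor n^r\rfloor$ and $a=n^{-q}$. A feature vector is $x=\Lambda^{1/2}g$, where $g\sim N(0,I_d)$ and $\Lambda$ is diagonal. Its first $s$ entries equal $\lambda_F=ad/s$, and the others equal $\lambda_U=(1-a)d/(d-s)$. The two eigenspaces are the favored subspace $F$ and the unfavored subspace $U$.

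The number of classes $k\ge2$ is fixed as $n\to\infty$. The true label is $y_*=\arg\max_{j\le k}g_j$. For a classifier $\hat y$, put
$$\operatorname{err}(\hat y)=\Pr[\hat y\ne y_*],\qquad P_j(\hat y)=\Pr[\hat y=j],$$
with probabilities taken over a fresh point. Class $j$ is *alive* if $P_j>0$.

Each student receives $m=\lfloor n^u\rfloor$ points. We assume the following throughout.

**Assumption 1 (Benign regime).** $0<r<u<q+r$ and $p>2q+r$.

The last inequality says that the student's estimation noise comes mainly from the favored directions. An example is $(p,q,r)=(2,0.6,0.6)$ with $1<u<1.2$, one of the settings simulated by Wu and Sahai (2024).

### 2.2 Learning algorithm

**Procedure 1 (A lineage of students).** Start with any measurable teacher $\hat y_0:\mathbb R^d\to[k]$. In generation $t\ge1$:

1. Draw a fresh data matrix $X\in\mathbb R^{m\times d}$ and label its rows with $\hat y_{t-1}$.
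2. Let $y^{(j)}\in\mathbb R^m$ be the indicator vector of label $j$, minus its sample mean.
3. Compute the minimum-norm interpolator (MNI) $f^{(j)}=X^\top(XX^\top)^{-1}y^{(j)}$.
4. Set $\hat y_t(x)=\arg\max_j\langle f^{(j)},x\rangle$, breaking ties toward the smallest index.

Earlier work centers one-hot labels by the true frequency $1/k$. Pseudolabels need not be balanced, so we center by the observed frequency.

## 3 Main results

Let $N=\lfloor n^c\rfloor$, where $c>0$ is a small constant depending only on $(p,q,r,u)$. A property holds *for almost all generations* if, with probability $1-o(1)$, it fails for at most $\log^3n$ of the generations $t\le N$.

If $\operatorname{err}(\hat y_0)\to0$, then $\operatorname{err}(\hat y_t)\to0$ in probability for every fixed $t$ and $k$. This follows from Lemma D.1. Over longer times the number of classes matters.

**Theorem 3.1 (Five classes survive and six do not).**

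(a) If $k\le5$ and $\operatorname{err}(\hat y_0)\to0$, then $\max_{t\le N}\operatorname{err}(\hat y_t)\to0$ in probability.

(b) For each $k\ge6$ there is $\varepsilon_k>0$ such that, for every first teacher and almost all generations,
$$\max_jP_j(\hat y_t)\ge\frac1k+\varepsilon_k,\qquad\text{and hence}\qquad\operatorname{err}(\hat y_t)\ge\varepsilon_k.$$

With many classes the loss is nearly total.

**Theorem 3.2 (Boundedly many survivors).** There is an absolute constant $K\ge5$ with the following property. For every $k$, every $\delta>0$ and every first teacher, almost all generations satisfy both statements below.

1. Some class receives at least $1/16$ of the predictions.
2. Either at most $K$ classes are alive, or two classes together receive at least $1-\delta$ of the predictions.

In particular, the accuracy is at most $K/k$ for almost all generations.

**Remark 3.3 (Logits prevent the collapse).** Suppose that each student instead interpolates its teacher's scores, starting from the true scores $g_1,\dots,g_k$. Then $\max_{t\le N}\operatorname{err}(\hat y_t)\to0$ in probability for every $k$. The proof is in Appendix D.

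To state the geometric result, let $V=[v_1,\dots,v_k]\in\mathbb R^{D\times k}$ with $D\ge k$, and let $g$ be standard Gaussian in $\mathbb R^D$. Let $\Omega_j$ be the cell on which $j=\arg\max_i\langle v_i,g\rangle$. Define
$$W(V)=\mathbb E\max_j\langle v_j,g\rangle,\qquad Z(V)=[z_1,\dots,z_k],\quad z_j=\mathbb E[g1_{\Omega_j}].$$
A *fixed point* is a matrix $V\ne0$ with $Z(V)=V$. Its zero columns are exactly its dead classes. Once these are deleted, $Z$ has a symmetric derivative at $V$ (Appendix B). The fixed point is *stable* if this derivative has no eigenvalue above $1$.

**Theorem 3.4 (Stable fixed points).** Let $V$ be a stable fixed point with $k$ live classes.

(a) If the classes are equally likely, then $k\le5$. Each $k\in\{2,3,4,5\}$ occurs, for the regular simplex.

(b) Some class has probability greater than $0.063$.

(c) $k\le K$, for an absolute constant $K$.

**Corollary 3.5.** In every dimension, a finite partition that locally maximizes $\sum_j\|\mathbb E[g1_{\Omega_j}]\|^2$ has at most $K$ cells of positive measure. Here partitions are close when the symmetric differences of their cells have small Gaussian measure.

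### 3.1 Technical overview

Let $V_t$ hold the whitened and rescaled weights of generation $t$. Up to a polynomially small error, MNI gives $V_{t+1}=Z(V_t)$. Since $Z$ is a subgradient of the convex function $W$, this is a generalized power iteration in the sense of Journée et al. (2010). It increases
$$L(V)=2W(V)-\|V\|^2,$$
whose maximum is the propeller value, by the duality of Khot and Naor.

The true rule is a fixed point. If one class vector becomes slightly longer, that class wins more labels, and its vector in the next generation is longer too. One generation multiplies such a perturbation by a factor $\theta_k$, and
$$\theta_3=0.5,\qquad\theta_4\approx0.747,\qquad\theta_5\approx0.955.$$
So five classes are stable by a narrow margin. To exclude *every* balanced fixed point with six or more classes, we test stability in two ways. Moving one vector into a new dimension gives a lower bound on $W$. Rescaling all the vectors gives an upper bound. The two bounds conflict from $k=6$ on.

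Unbalanced fixed points could have classes at many different scales. We show that stability forces each class to carry a substantial share of the mass of the classes ranked below it. The last class then has relative mass $O(k^{-3})$. A cell that small is too thin to reproduce its own vector when $k$ is large.

Finally, sampling noise drives the lineage away from unstable fixed points. We use the two-trajectory idea of Jin et al. (2017). The difficulty is that the error of MNI is much larger than the $m^{-1/2}$ fluctuation in an unstable direction. We construct a coupling under which the large error cancels.

## 4 Discussion

**The number of survivors.** Our constant $K$ is effective but very large. Theorem 3.1(a) shows that it cannot be smaller than five. We conjecture that the only stable fixed points are the regular simplices with two to five vertices. For moderate $k\ge6$ we prove imbalance and loss of accuracy, but not extinction.

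**Modeling assumptions.** The condition $p>2q+r$ ensures that differences between class vectors, however small, are almost entirely favored. Centering by observed frequencies makes extinction permanent, and it does not change the map $Z$. The two-class alternative in Theorem 3.2 appears because our extinction argument needs three large classes. We do not treat a growing number of classes.

**Hard labels and logits.** Wu and Sahai (2024) connect the value of logits to the sparsity of one-hot labels. Theorem 3.2 and Remark 3.3 give a second reason to prefer logits. Even with ample data, repeated one-hot supervision discards most classes, and supervision by logits keeps them all.

## A Preliminaries

Appendix B develops tools for Gaussian cells. Appendix C proves the geometric results, and Appendix D proves the results about MNI.

**Notation.** The norm $\|\cdot\|$ is Euclidean or Frobenius, and $\Pi_E$ is the orthogonal projection onto $E$. Standard Gaussian measure is $\gamma$, with one-dimensional density $\phi$ and distribution function $\Phi$. The symbols $\lesssim$ and $\asymp$ hide positive constants. These are absolute in Appendix C and independent of $n$ in Appendix D.

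A matrix is *centered* if its columns sum to zero. Every $Z(V)$ is centered. Given $V$, put
$$S_j=\langle v_j,g\rangle,\qquad M=\max_jS_j,\qquad R_j=\max_{i\ne j}S_i-S_j,\qquad P_j=\gamma(\Omega_j).$$
For a set $B$ of positive measure, put $T(B)=\|\mathbb E[g\mid B]\|$, and abbreviate $T_j=T(\Omega_j)$.

**Cited results.** We use four standard facts.

- If $R$ is convex, then $b\mapsto\Phi^{-1}(\gamma(R\le b))$ is concave (Ehrhard, 1983).
- Marginals of log-concave functions are log-concave (Prékopa, 1973).
- If $B$ is convex and $e$ is a unit vector, then $\operatorname{Var}(\langle e,g\rangle\mid B)\le1$ (Brascamp and Lieb, 1976).
- For $n_1\ge n_2$, the singular values of an $n_1\times n_2$ standard Gaussian matrix lie within $\sqrt{n_2}+x$ of $\sqrt{n_1}$, with probability at least $1-2e^{-x^2/2}$ (Vershynin, 2010, Corollary 5.35).

**Basic identities.** The columns of $Z(V)$ lie in the span of those of $V$, and $Z(OV)=OZ(V)$ for every linear isometry $O$. Hence a statement about boundedly many matrices can be checked in bounded dimension. Continuity and Taylor estimates are therefore uniform in the ambient dimension.

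We have $W(V)=\langle V,Z(V)\rangle$ and $W(V')\ge\langle V',Z(V)\rangle$. Consequently
$$L(V)=\|Z(V)\|^2-\|V-Z(V)\|^2,\qquad L(V')-L(V)\ge\|V-Z(V)\|^2-\|V'-Z(V)\|^2.\tag{1}$$

Suppose that $V\ne0$ is centered. Then $M>0$ almost surely, so a zero column almost surely never wins. Each cell lies in a half-space, so $P_j\le1/2$. Moreover,
$$(\pi k)^{-1/2}\le\|Z(V)\|\le1.\tag{2}$$
The upper bound follows from $\|z_j\|^2\le P_j$. The lower bound follows from $\|V\|\|Z(V)\|\ge W(V)\ge\max_{i,j}\|v_i-v_j\|/\sqrt{2\pi}$ and $\sum_{i<j}\|v_i-v_j\|^2=k\|V\|^2$.

## B Tools for analyzing Gaussian cells

**Lemma B.1 (Thin sets).** For $l\ge0$ and orthonormal vectors $u_1,\dots,u_l$,
$$\gamma(B)\,e^{T(B)^2/2}\le\prod_{i=1}^l3\,\mathbb E\big[|\langle u_i,g\rangle|\ \big|\ B\big].$$

*Proof.* Write $g_i=\langle u_i,g\rangle$ and $w_i=\mathbb E[|g_i|\mid B]$. Let $\mu=\mathbb E[g\mid B]$, and let $\mu_\perp$ be its component orthogonal to the $u_i$. Set
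$$\psi=\langle\mu_\perp,g\rangle+\sum_i\left(g_i^2/2-|g_i|/w_i\right).$$
Then $\mathbb Ee^\psi=e^{\|\mu_\perp\|^2/2}\prod_i(2w_i/\sqrt{2\pi})$, and $\mathbb E[\psi\mid B]\ge(\|\mu_\perp\|^2+\|\mu\|^2)/2-l$. Jensen's inequality gives $\gamma(B)e^{\mathbb E[\psi\mid B]}\le\mathbb Ee^\psi$. Finally, $2e/\sqrt{2\pi}<3$. ∎

**Corollary B.2.**

(a) If $v_i\ne v_j$, then $\|z_i-z_j\|\ge(P_i+P_j)^2/3$.

(b) If $V$ is centered and three of its columns form a triangle of area $\mathcal A>0$, then $P_j\le4k^2\|v_j\|^2/\mathcal A$ for every $j$.

Part (b) is similar in spirit to the "two competing scores" lemma of OpenAI (2026), but assumes no optimality.

*Proof.* (a) Let $u$ be the unit vector along $v_i-v_j$. Then $\langle z_i-z_j,u\rangle=\mathbb E[|\langle u,g\rangle|1_{\Omega_i\cup\Omega_j}]$. Apply Lemma B.1 with $l=1$.

(b) On $\Omega_j$, the numbers $S_j-S_i$ are nonnegative and sum to $kS_j$. So any two scores differ by at most $kS_j$ there. Let $u_1$ point along the longest side of the triangle, of length $\ell_1$. Let $u_2$ point along the altitude to that side, of length $\ell_2$. The foot of this altitude lies on the side. Hence $|\langle u_i,g\rangle|\le kS_j/\ell_i$ on $\Omega_j$ for $i=1,2$.

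Since $\mathbb E[S_j\mid\Omega_j]\le\|v_j\|T_j$, Lemma B.1 gives
$$P_j\le\frac{9k^2\|v_j\|^2}{2\mathcal A}\,T_j^2e^{-T_j^2/2}.$$
Now use $T^2e^{-T^2/2}\le2/e$. ∎

**Lemma B.3 (Approximate fixed points).** If $V^{(l)}\to V\ne0$ and $\|V^{(l)}-Z(V^{(l)})\|\to0$, then $V$ is a fixed point. At a fixed point the largest score is almost surely unique. Hence $Z$ and the $P_j$ are continuous there.

*Proof.* The limit is centered. Suppose that $v_i=v_j$ with $i\ne j$. Then $z_i^{(l)}-z_j^{(l)}\to0$. For each $l$, either these two columns of $V^{(l)}$ coincide and one cell is empty, or Corollary B.2(a) applies. Thus $\min(P_i^{(l)},P_j^{(l)})\to0$, which forces $v_i=v_j=0$.

The nonzero columns of $V$ are therefore distinct. Since $M>0$ almost surely, the largest score is almost surely unique. Dominated convergence gives $Z(V)=V$. A constant sequence gives the second assertion. ∎

**The derivative at a fixed point.** At a fixed point, $\|v_j\|^2=\mathbb E[M1_{\Omega_j}]$. So class $j$ is alive exactly when $v_j\ne0$. Delete the zero columns, and let $k$ count the rest. They are distinct vertices of their convex hull, so no three are collinear. For each $j$, the hyperplanes $\{S_i=S_j\}$ are therefore distinct. Define the boundary measures
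$$\nu_{ij}[\varphi]=\frac{\mathbb E[\varphi(g)1_{\{S_i=M\}}\mid S_i=S_j]}{\sqrt{2\pi}\,\|v_i-v_j\|}.$$
Differentiating an integral over $\Omega_j$ gives one boundary term per hyperplane, and each term is continuous in $V$. So $P_j$ and $Z=\nabla W$ are $C^1$ near $V$. The derivative $Q$ of $Z$ is given by
$$(QH)_j=\sum_{i\ne j}\nu_{ij}[\langle h_j-h_i,g\rangle g],\qquad\langle H,QH\rangle=\sum_{i<j}\nu_{ij}[\langle h_i-h_j,g\rangle^2].\tag{3}$$
For a polynomial vector field $\xi$, the divergence theorem gives
$$\mathbb E[1_{\Omega_j}(\langle\xi,g\rangle-\operatorname{div}\xi)]=\sum_{i\ne j}\nu_{ij}[\langle\xi,v_j-v_i\rangle].\tag{4}$$
Adding a common vector to all the $h_j$ does not change (3). Stability therefore implies
$$\langle H,QH\rangle\le\|H\|^2-\frac1k\Big\|\sum_jh_j\Big\|^2.\tag{5}$$

The operator $Q$ preserves the matrices with columns in $\operatorname{span}V$. On matrices with columns orthogonal to that span, it acts as right multiplication by the $k\times k$ graph Laplacian with weights $\nu_{ij}[1]$.

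## C Analyzing stable fixed points

### C.1 The regular simplex

By symmetry, the matrix $V_*=(\mathbb E[g1_{\{y_*=j\}}])_j$ is a positive multiple of $\Pi_0=I_k-\mathbf1\mathbf1^\top/k$, padded with zero rows. Its cells are the true classes, so it is a fixed point. Let $\mathcal S$ be the space of symmetric centered $k\times k$ matrices.

**Lemma C.1.** For $k\le5$, the fixed point $V_*$ is stable. Moreover, $Q$ preserves $\mathcal S$, and its eigenvalues on $\mathcal S$ are strictly below $1$.

*Proof.* By symmetry and (4) with constant $\xi$, each $\nu_{ij}$ has mass $1/k$. So $Q$ is the identity on centered matrices with columns orthogonal to $\operatorname{span}V_*$. It vanishes on matrices with equal columns. Differentiating $Z(OV_*)=OV_*$ shows that it is the identity on skew-symmetric centered $k\times k$ matrices. The orthogonal complement of these three spaces is $\mathcal S$, which is therefore invariant.

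Under permutations of the classes, $\mathcal S$ splits into inequivalent irreducible subspaces:

- the line spanned by $\Pi_0$;
- for $k\ge3$, the matrices $\Pi_0\operatorname{diag}(\epsilon)\Pi_0$ with $\sum_j\epsilon_j=0$, of dimension $k-1$;
- for $k\ge4$, a subspace of dimension $k(k-3)/2$.

The operator $Q$ commutes with these permutations, so it is scalar on each. The first scalar is $0$, by scale invariance. Call the others $\theta_k$ and $\theta_k'$.

Let $\bar g=k^{-1}\sum_{j\le k}g_j$. For $H=\Pi_0\operatorname{diag}(\epsilon)\Pi_0$ we have $\|H\|^2=(1-2/k)\|\epsilon\|^2$. On the boundary between $i$ and $j$,
$$\langle h_i-h_j,g\rangle=(\epsilon_i-\epsilon_j)(g_i-\bar g).$$
Under the probability measure $k\nu_{ij}$, the variable $g_i$ has density proportional to $\phi^2\Phi^{k-2}$. Also $\bar g\sim N(0,1/k)$ is independent of $g_i-\bar g$. Thus
$$\theta_k=\frac{k\rho_k-1}{k-2},\qquad\rho_k=\frac{\int x^2\phi^2\Phi^{k-2}}{\int\phi^2\Phi^{k-2}}.$$
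Using $(\phi^2)''=(4x^2-2)\phi^2$ and integrating by parts, we get $\rho_3=1/2$ and, for $k\ge4$,
$$\rho_k=\frac12+\frac{(k-2)(k-3)}6\cdot\frac{\int\phi^4\Phi^{k-4}}{\int\phi^2\Phi^{k-2}}.$$
Put $\alpha=\arcsin(1/3)$. The orthant formulas for two and three Gaussians with correlation $1/3$ give
$$\int\phi^2\Phi^2=\frac{\pi+2\alpha}{8\pi^{3/2}},\qquad\int\phi^2\Phi^3=\frac{\pi+6\alpha}{16\pi^{3/2}}.$$
Also $\int\phi^4=2\int\phi^4\Phi=\frac12(2\pi)^{-3/2}$. Hence
$$\rho_4=\frac12+\frac{\sqrt2}{3(\pi+2\alpha)}=0.6233\ldots,\qquad\rho_5=\frac12+\frac{\sqrt2}{\pi+6\alpha}=0.7729\ldots.$$
So $\theta_3=1/2$, $\theta_4=0.746\ldots$ and $\theta_5=0.954\ldots$.

Each boundary is a cone of dimension $k-2$ in $\operatorname{span}V_*$. The trace of $Q$ on matrices with columns in that span is therefore
$$2\sum_{i<j}\nu_{ij}[\|\Pi_0g\|^2]=(k-1)(k-2).$$
The skew-symmetric matrices contribute half of this. Hence
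$$(k-1)\theta_k+\tfrac12k(k-3)\theta_k'=\tfrac12(k-1)(k-2),$$
which gives $\theta_4',\theta_5'<1/2$. ∎

### C.2 Two consequences of stability

For the rest of Appendix C, $V$ is a stable fixed point with $k$ classes, all alive. Put
$$\hat v_j=v_j/\|v_j\|,\qquad\hat S_j=\langle\hat v_j,g\rangle,\qquad\tau_j=P_jT_j^2=\mathbb E[M\mid\Omega_j].$$
Then $\|v_j\|=P_jT_j$ and $W(V)=\sum_jP_j\tau_j$.

The convex cone $\Omega_j$ contains its centroid, so $R_j(\hat v_j)\le0$. Since $R_j$ is subadditive, each set $\{R_j\le b\}$ is closed under adding positive multiples of $\hat v_j$. Also $\hat S_j\ge0$ on $\Omega_j$.

**Lemma C.2.** Let $\zeta_j=\Phi^{-1}(1-P_j)$ and $\beta_j=\mathbb E[1_{\Omega_j}(\hat S_j^3-2\hat S_j)]/\|v_j\|$. Then
$$W(V)\ge\frac k{k-1}\,\phi(\zeta_j)\big(\zeta_j\Phi(\zeta_j)+\phi(\zeta_j)\big)\quad\text{for every }j,\tag{6}$$
$$\sum_j\|v_j\|^4\Big(\beta_j-\frac{k-2}{k-1}\Big)\le0.\tag{7}$$

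The tangent-line use of Ehrhard's inequality below follows OpenAI (2026), where it is applied to the opposite tail of $R_j$.

*Proof.* In (5), take $h_j$ to be a unit vector orthogonal to $\operatorname{span}V$, and take the other columns to be zero. This gives $\sum_{i\ne j}\nu_{ij}[1]\le1-1/k$. The left side is the derivative of $\gamma(R_j\le b)$ at $b=0$. By Ehrhard's inequality, for $b\ge0$,
$$\gamma(R_j>b)\ge\Phi\Big(\zeta_j-\frac{(1-1/k)b}{\phi(\zeta_j)}\Big).$$
Integrate over $b\ge0$ and use $W(V)=\mathbb E[M-S_j]=\mathbb E(R_j)_+$. This proves (6).

Next take $h_j=\langle v_j,e\rangle v_j$ for all $j$, and sum (5) over an orthonormal basis of vectors $e$. By (4) with $\xi=S_j^2v_j$, the left side becomes
$$\sum_{i<j}\|v_i-v_j\|^2\nu_{ij}[M^2]=\sum_j\sum_{i\ne j}\langle v_j,v_j-v_i\rangle\nu_{ij}[S_j^2]=\sum_j\|v_j\|^4\beta_j.$$
The right side becomes $\sum_j\|v_j\|^4-k^{-1}\sum_{i,j}\langle v_i,v_j\rangle^2$. Since $\sum_{i\ne j}\langle v_i,v_j\rangle=-\|v_j\|^2$, Cauchy–Schwarz gives $\sum_i\langle v_i,v_j\rangle^2\ge\frac k{k-1}\|v_j\|^4$. This proves (7). ∎

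*Proof of Theorem 3.4(b).* Jensen's inequality gives $\beta_j\ge T_j^2-2$. So (7) implies
$$\sum_jP_j\tau_j^3\le3\sum_jP_j^2\tau_j^2\le3P_{\max}\sum_jP_j\tau_j^2.$$
The left side is at least $(\sum_jP_j\tau_j)(\sum_jP_j\tau_j^2)$. Hence $W(V)\le3P_{\max}$. With $\zeta=\Phi^{-1}(1-P_{\max})$, (6) now yields
$$\frac{\phi(\zeta)}{\Phi(-\zeta)}\big(\zeta\Phi(\zeta)+\phi(\zeta)\big)\le3.$$
Both factors increase with $\zeta$, and their product exceeds $3.05$ at $\zeta=1.53$. So $P_{\max}>\Phi(-1.53)>0.063$. ∎

### C.3 Equally likely classes

*Proof of Theorem 3.4(a).* Lemma C.1 supplies the examples. Suppose that $k\ge6$ and every $P_j=1/k$. Let $\overline{T^2}$ be the average of the $T_j^2$, so that $\overline{T^2}=kW(V)$. With $\zeta=\Phi^{-1}(1-1/k)$ and $\lambda=k\phi(\zeta)$, (6) reads
$$\overline{T^2}\ge\lambda\zeta+\frac{\lambda^2}{k-1}.\tag{8}$$

We derive a conflicting upper bound. Up to a null set, $\Omega_j=\{\hat S_j\ge h(g_\perp)\}$, where $g_\perp$ is the component orthogonal to $\hat v_j$ and $h\ge0$ is positively homogeneous. Integrating in $\hat S_j$ gives
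$$P_j=\mathbb E\Phi(-h),\qquad\|v_j\|=\mathbb E\phi(h),\qquad\|v_j\|\beta_j=\mathbb E[h^2\phi(h)].$$
So $(1/T_j,\beta_j)$ is a weighted average of points on the curve
$$(\kappa,\beta)=\Big(\frac{\Phi(-h)}{\phi(h)},\,h^2\Big),\qquad h\ge0.$$
We use this curve when $k\ge8$.

For $k=6,7$ we also use the dimension. Since $\operatorname{rank}V\le k-1$, we may regard the cells as lying in $\mathbb R^{D'}$, with $D'=5$ for $k=6$ and $D'=7$ for $k=7$. Condition on the direction of $g_\perp$. The three expectations become those of a circular cone $\{\hat S_j\ge c\|g\|\}$, for which
$$\mathbb E\phi(h)=\phi(0)(1-c^2)^{(D'-1)/2},\qquad\mathbb E[h^2\phi(h)]=(D'-1)c^2\,\mathbb E\phi(h).$$
This cone has measure $(1-c)^2(2+c)/4$ when $D'=5$, and $(1-c)^3(8+9c+3c^2)/16$ when $D'=7$. With $w=1/(1+c)$, the point $(1/T_j,\beta_j)$ is therefore a weighted average of points on the curve
$$(\kappa,\beta)=\begin{cases}\big(\frac{\sqrt{2\pi}}4(w+w^2),\ 4c^2\big),&k=6,\\[3pt]\big(\frac{\sqrt{2\pi}}{16}(3w+3w^2+2w^3),\ 6c^2\big),&k=7.\end{cases}$$

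On all three curves, $\kappa$ is a convex, strictly decreasing function of the parameter. For the first curve this follows from $\kappa=\int_0^\infty e^{-hx-x^2/2}dx$. Hence the parameter, and also $\beta$, is a convex, strictly decreasing function of $\kappa$.

Let $\kappa_*$ be the value at which $\beta=(k-2)/(k-1)$. The tangent line there gives
$$\beta_j-\frac{k-2}{k-1}\ge\sigma\Big(\kappa_*-\frac1{T_j}\Big)$$
for a common $\sigma>0$. By (7), $\kappa_*\sum_jT_j^4\le\sum_jT_j^3$. The power mean inequality then gives
$$\overline{T^2}\le\kappa_*^{-2}.\tag{9}$$
The two bounds are incompatible:

| $k$ | right side of (8) exceeds | right side of (9) is below |
|---|---|---|
| $6$ | $1.89$ | $1.87$ |
| $7$ | $2.10$ | $1.97$ |
| $8$ | $2.28$ | $2.17$ |
| $\ge9$ | $2.40$ | $2.33$ |

For (8), the values to four decimals are as follows.

| $k$ | $6$ | $7$ | $8$ | $9$ | $10$ | $11$ |
|---|---|---|---|---|---|---|
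| $\zeta$ | $0.9674$ | $1.0676$ | $1.1503$ | $1.2206$ | $1.2816$ | $1.3352$ |
| $\lambda$ | $1.4991$ | $1.5795$ | $1.6468$ | $1.7046$ | $1.7550$ | $1.7997$ |

Both rows increase with $k$, so $\lambda\zeta>2.40$ for every $k\ge11$. For (9), the four rows of the first table use $c^2=1/5$, $c^2=5/36$, $h<0.93$ and $h<1$. ∎

### C.4 Bounding the number of classes

*Proof of Theorem 3.4(c).* Assume that $k\ge3$, and order the classes so that $\tau_1\ge\dots\ge\tau_k$. Let $B_j=\bigcup_{i\ge j}\Omega_i$ and $\bar P_j=\gamma(B_j)$.

**Step 1: each class controls the classes below it.** We claim that
$$\bar P_j\lesssim\tau_j\,e^{4T(B_j)}.\tag{10}$$
The function $f(b)=\mathbb E[(\hat S_j)_+^2\,1_{\{R_j\le b\}}]$ is log-concave by Prékopa's theorem. Taking $h_j=\hat v_j$ and the other columns zero in (5) gives
$$f'(0)=\sum_{i\ne j}\nu_{ij}[\hat S_j^2]\le1.$$
Hence $f(b)\le f(0)e^{b/f(0)}$ for $b\ge0$.

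The conditional probability of $\{R_j\le b\}$ given $\hat S_j$ is nondecreasing in $\hat S_j$. Chebyshev's association inequality therefore gives $f(b)\ge\gamma(R_j\le b)/2$. For $b=0$ this conditional probability vanishes when $\hat S_j<0$, so monotonicity also gives $T_j\ge\sqrt{2/\pi}$. By Jensen and Brascamp–Lieb,
$$\tau_j\le f(0)\le P_j(T_j^2+1)\le3\tau_j.$$

By the ordering, and since $\|v_j\|=\tau_j/T_j\le2\tau_j$,
$$\mathbb E[M-S_j\mid B_j]\le\tau_j+\|v_j\|T(B_j)\le\tau_j(1+2T(B_j)).$$
Let $b$ be twice the last expression. Markov's inequality gives $\gamma(R_j\le b)\ge\bar P_j/2$. Thus $\bar P_j/4\le f(b)\le3\tau_je^{2+4T(B_j)}$, which proves (10).

**Step 2: the first three classes form a triangle.** Lemma B.1 with $l=0$ gives $T(B)^2\le2\log(1/\gamma(B))$. Since $\bar P_1,\bar P_2\ge1/2$, (10) gives $\tau_1,\tau_2\gtrsim1$. As $\tau_j\le2P_j\log(1/P_j)$, it follows that $P_1,P_2\gtrsim1$. By Corollary B.2(a), all sides of the triangle $v_1v_2v_3$ have length $\gtrsim1$.

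A vertex with angle $\alpha$ beats the other two with probability $(\pi-\alpha)/(2\pi)$. So the largest angle lies between $\pi/3$ and $\pi-2\pi\min(P_1,P_2,P_3)$. The area of the triangle therefore satisfies
$$\mathcal A\gtrsim P_3.\tag{11}$$

**Step 3: centroids relative to the remaining mass.** The mass $\bar P_3$ might be tiny. We show that nevertheless, for every union $B$ of cells with indices at least $3$,
$$T(B)^2\lesssim\log\big(e\bar P_3/\gamma(B)\big).\tag{12}$$
Put $x_j=P_j/\bar P_3$, $\chi^2=x_3T_3^2$ and $\omega=T(B_3)$. Since $V$ is centered,
$$|S_1-S_2|\le2M-S_1-S_2=2M+\langle\mathbb E[g1_{B_3}],g\rangle.$$
Apply Lemma B.1 in the direction of $v_1-v_2$, which has length $\gtrsim1$. Since $\mathbb E[M\mid B]\le\tau_3$, we obtain
$$\frac{\gamma(B)}{\bar P_3}\,e^{T(B)^2/2}\lesssim\chi^2+\omega T(B).\tag{13}$$
For $B=B_3$ this gives $\omega\lesssim1+\chi$. For $B=\Omega_3$, multiply (13) by $x_3^{1/2}$ to get
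$$\chi^3\lesssim x_3^{3/2}e^{T_3^2/2}\lesssim\chi^2+\omega\chi\lesssim1+\chi^2.$$
So $\chi,\omega\lesssim1$, and (13) implies (12).

**Step 4: the last class is too small.** For $j\ge3$, put $\bar x_j=\bar P_j/\bar P_3$. By (10) and (12),
$$\bar x_j\lesssim x_j\log(e/x_j)\exp\Big(C\sqrt{\log(e/\bar x_j)}\Big)\lesssim x_j^{9/10}\,\bar x_j^{-1/5}.$$
Thus $x_j\ge c\,\bar x_j^{4/3}$ for an absolute $c>0$. In particular $x_3\gtrsim1$. For $j<k$ we have $\bar x_{j+1}=\bar x_j-x_j$, so convexity gives $\bar x_{j+1}^{-1/3}\ge\bar x_j^{-1/3}+c/3$. Hence $x_k=\bar x_k\lesssim k^{-3}$.

Corollary B.2(b), with $\|v_k\|=P_kT_k$, gives $\mathcal A\le4k^2P_kT_k^2$. Combining this with (11) and (12),
$$1\lesssim x_3\lesssim k^2x_k\log(e/x_k)\lesssim\frac{\log k}k.$$
So $k$ is bounded by an absolute constant. ∎

*Proof of Corollary 3.5.* Discard the null cells, suppose that at least two remain, and put $v_j=\mathbb E[g1_{\Omega_j}]$. Moving a small piece with first moment $z$ from $\Omega_i$ to $\Omega_j$ changes the objective by $2\langle v_j-v_i,z\rangle+2\|z\|^2$. Local maximality therefore forces the $v_j$ to be distinct, and $S_i=M$ almost everywhere on $\Omega_i$. So $V$ is a fixed point.

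For $V'$ near $V$, (1) gives $L(V')\le\|Z(V')\|^2\le\|V\|^2=L(V)$. Hence (5) holds in the given space. The preceding proof used only perturbations within $\operatorname{span}V$, so it applies in any dimension. ∎

## D Analyzing the lineage

An event has *overwhelming probability* if it fails with probability at most $e^{-n^{c'}}$ for some $c'>0$. Let $G=X\Lambda^{-1/2}=[G_F,G_U]$, $Y=[y^{(1)},\dots,y^{(k)}]$ and $A=G\Lambda G^\top/d$. We represent a student by its whitened and rescaled weights,
$$V^+=\frac d{\lambda_Fm}\Lambda^{1/2}[f^{(1)},\dots,f^{(k)}]=\frac1{\lambda_Fm}\Lambda G^\top A^{-1}Y.\tag{14}$$
This matrix is centered. Its $j$th column vanishes if label $j$ is absent from the batch. Write $V_t$ for generation $t$.

### D.1 One generation

For any teacher $\hat y$, put $Z(\hat y)=(\mathbb E[g1_{\{\hat y=j\}}])_j$. Let $\hat P_j$ be the frequency of label $j$ in the batch.

**Lemma D.1.** There is $c_0>0$ such that the following hold with overwhelming probability, uniformly in the teacher.

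1. $\|V^+-\Pi_FZ(\hat y)\|\le n^{-c_0}$.
2. $\|v_j^+\|^2\le C\hat P_j^2\log(e/\hat P_j)+n^{-c_0}\hat P_j$ for every $j$.
3. If the teacher is an argmax of linear scores, then $\|\Pi_Uv\|\le n^{-c_0}\|v\|$ for all $v\in\operatorname{span}V^+$.

*Proof.* The singular value bound gives $\|G_F\|_{\rm op}\lesssim\sqrt m$, $\|G_U\|_{\rm op}\lesssim\sqrt d$ and
$$\|A-I\|_{\rm op}\lesssim\lambda_Fm/d+a+\sqrt{m/d}.$$
By Assumption 1 this is polynomially small. So are $s/m$ and $\sqrt{d/s}/\lambda_F\asymp n^{-(p-2q-r)/2}$. Hence, for some $c'>0$,
$$\big\|v_j^+-G_F^\top y^{(j)}/m\big\|\le n^{-c'}\|y^{(j)}\|/\sqrt m,\tag{15}$$
where $\|y^{(j)}\|^2\le m\hat P_j$.

The vector $\Pi_Fg\,1_{\{\hat y=j\}}$ is $O(1)$-subgaussian. A net argument in $F$ shows that its sample mean is within $C\sqrt{s/m}$ of its expectation, with overwhelming probability. The same holds for $\Pi_Fg$. This proves part 1.

A Gaussian tail bound and a union bound show that, with probability at least $1-me^{-s}$, every set $I$ of $l\ge1$ rows satisfies
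$$\Big\|\sum_{i\in I}\Pi_Fg^{(i)}\Big\|^2\lesssim l\big(s+l\log(em/l)\big).$$
Here $g^{(i)}$ is the $i$th row of $G$. Apply this to the rows with label $j$ and to all rows. With (15), this proves part 2.

For part 3, choose an $(s-k)$-dimensional subspace of $F$ orthogonal to the teacher's weights. The corresponding block $G_2$ of $G$ is independent of $Y$ and of $A_0=A-(\lambda_F/d)G_2G_2^\top$ jointly. By the Woodbury formula,
$$G_2^\top A^{-1}=\big(I+(\lambda_F/d)G_2^\top A_0^{-1}G_2\big)^{-1}G_2^\top A_0^{-1}.$$
The first factor and $A_0$ are both $I+o(1)$. Apply the singular value bound to $G_2^\top$ on the column space of $A_0^{-1}Y$, which has dimension at most $k$. Simultaneously for all $\alpha\in\mathbb R^k$,
$$\|\Pi_FV^+\alpha\|\gtrsim\frac{\sqrt s}m\|Y\alpha\|,\qquad\|\Pi_UV^+\alpha\|\lesssim\frac{\sqrt d}{\lambda_Fm}\|Y\alpha\|.$$
The ratio of the second bound to the first is polynomially small. ∎

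Set $N=\lfloor n^{c_0/2}\rfloor$ and $\epsilon_n=2n^{-c_0}$. If $V_1=0$, all generations predict a single class, and Theorems 3.1(b) and 3.2 hold trivially. So we condition on $V_1\ne0$ when proving them.

Let $\mathcal G$ be the event that, in every generation $2\le t\le2N+1$, Lemma D.1 holds and the labels are not all equal. It has overwhelming probability, because every $P_j\le1/2$. The columns of $Z(V_t)$ lie in $\operatorname{span}V_t$. So on $\mathcal G$, parts 1 and 3 give
$$\|V_{t+1}-Z(V_t)\|\le\epsilon_n\qquad(2\le t\le2N).\tag{16}$$
Since $L(V_t)$ is bounded, summing (1) gives
$$\sum_{t=2}^{2N}\|V_{t+1}-V_t\|^2\lesssim1.\tag{17}$$

*Proof of Theorem 3.1(a).* By Bessel's inequality, $\|Z(\hat y_0)-V_*\|^2\le2\operatorname{err}(\hat y_0)$. Lemmas D.1 and B.3 then give $V_1,V_2=V_*+o(1)$ with overwhelming probability.

Let $V$ be centered and close to the set of rotations of $V_*$. Rotate so that the nearest such point is $V_*$, and write $V=V_*+H$. The first-order condition for the nearest point says that $HV_*^\top$ is symmetric. Since $H\Pi_0=H$, this means that $H\in\mathcal S$. By Lemma C.1 and Taylor expansion,
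$$L(V_*)-L(V)\asymp\|H\|^2\asymp\|V-Z(V)\|^2.$$

Put $b_t=L(V_*)-L(V_t)$. By (1) and (16), for some $c'>0$,
$$b_{t+1}\le(1-c')b_t+\epsilon_n^2,\qquad\|V_{t+1}-V_t\|\lesssim\sqrt{b_t}+\epsilon_n.$$
By induction the lineage stays where these estimates apply. Its total movement from time $2$ to time $N$ is $O(\sqrt{b_2}+N\epsilon_n)=o(1)$. The error is continuous at $V_*$, which completes the proof. ∎

*Proof of Remark 3.3.* Up to a common scale, now $Y=GV_t$, where $V_0$ consists of the first $k$ coordinate vectors. With overwhelming probability,
$$\|Y\|\lesssim\sqrt m\,\|V_t\|,\qquad G_F^\top Y/m=\Pi_FV_t+O\big(\sqrt{s/m}\,\|V_t\|\big).$$
Estimate (15) holds for arbitrary targets. So, decreasing $c_0$ if necessary, $V_{t+1}=\Pi_FV_t+O(n^{-c_0}\|V_t\|)$. Hence $\|V_t-V_0\|\lesssim tn^{-c_0}=o(1)$ for $t\le N$. ∎

### D.2 Extinction and escape

In the next two lemmas, $V^\circ$ is a fixed point with columns in $F$. The constants depend on $V^\circ$ only through its Gram matrix. The radius $\delta$ is any sufficiently small constant.

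**Lemma D.2 (Extinction).** Suppose that $V^\circ$ has at least three live classes and $\|V_t-V^\circ\|\le\delta$. With probability $1-o(1)$, within $C\log n$ generations, either the lineage leaves this ball or every column that is zero in $V^\circ$ becomes zero.

*Proof.* Let $v_j^\circ=0$. Throughout the ball, three columns form a triangle whose area is bounded below. By Corollary B.2(b), $P_j\le C_1\|v_j\|^2\le C_1\delta^2$ there.

Let $\mathcal E_i$ be the event that the lineage stays in the ball from time $t$ to time $i$, and that each intervening batch satisfies Lemma D.1 and $\hat P_j\le2C_1\delta^2$. While the lineage is in the ball, the last two conditions have overwhelming probability. On $\mathcal E_{i+1}$, for small $\delta$ and large $n$,
$$P_j(V_{i+1})\le C_1\big(C\hat P_j\log(e/\hat P_j)+n^{-c_0}\big)\hat P_j\le\hat P_j/2.$$
The conditional mean of this $\hat P_j$ is $P_j(V_i)$. Hence $\mathbb E[P_j(V_i)1_{\mathcal E_i}]\le2^{-(i-t)}$. So the probability that $\mathcal E_i$ holds and the next batch contains label $j$ is at most $m2^{-(i-t)}$. ∎

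**Lemma D.3 (Escape).** Suppose that $V^\circ$ is not stable, that $\|V_t-V^\circ\|\le\delta$, and that $V_t$ has the same zero columns as $V^\circ$. With probability bounded below, the lineage leaves the ball within $C\log n$ generations.

*Proof.* The zero columns stay zero, so we discard them and let $k$ count the rest. All weight matrices below are centered. Choose an eigenvector $H^\circ$ of $Q$ with eigenvalue above $1$. By the last paragraph of Appendix B, we may take its columns in $\operatorname{span}V^\circ$ or on a single further line of $F$.

**Step 1: coupling two students.** Let $V,V'$ be two teachers in the ball. Choose subspaces $E_F\subset F$ and $E_U\subset U$, each of dimension $3k$, such that $E=E_F\oplus E_U$ contains the columns of $V,V',V^\circ,H^\circ$. Split the data accordingly as $G=[G_E,G_\perp]$. The labels depend only on $G_E$.

Using an orthonormal basis of $\mathbf1^\perp$, regard $Y$ as having $k-1$ columns. Put
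$$w=[w_F,w_U,w_Y]=[G_E,Y]/\sqrt m,\qquad\Gamma=w^\top w.$$
The student (14) is a function $\Psi(w,G_\perp)$, and $\Psi(Ow,OG_\perp)=\Psi(w,G_\perp)$ for every orthogonal $O$. The matrix $G_\perp$ is standard Gaussian and independent of $w$. So the student has the same law as $\Psi(J\Gamma^{1/2},G_\perp)$, where $J$ is a fixed isometry from $\mathbb R^{7k-1}$ into $\mathbb R^m$.

We couple the two students through this representation. We draw their matrices $\Gamma,\Gamma'$ independently and use the *same* $G_\perp$.

Let $\Xi=\Lambda_\perp G_\perp^\top/(\lambda_F\sqrt m)$ and $A_\perp=G_\perp\Lambda_\perp G_\perp^\top/d$, where $\Lambda_\perp$ is the restriction of $\Lambda$ to $E^\perp$. Then
$$\Psi=\begin{bmatrix}w_F^\top\\(\lambda_U/\lambda_F)w_U^\top\\\Xi\end{bmatrix}\Big(A_\perp+\frac md\big(\lambda_Fw_Fw_F^\top+\lambda_Uw_Uw_U^\top\big)\Big)^{-1}w_Y.$$
With overwhelming probability $\|\Xi\|_{\rm op}\lesssim1$, while $\|\Xi J\|$ and $\|A_\perp-I\|_{\rm op}$ are $o(1)$. Also $\lambda_Fm/d$ and $\lambda_U/\lambda_F$ are $o(1)$. On bounded sets of $w$, the inverse in the display is therefore $I+o(1)$, with derivative $o(1)$.

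It follows that $\Psi(J\Gamma^{1/2},G_\perp)$ equals the block $\Gamma_{FY}=w_F^\top w_Y$ plus a remainder that is $o(1)$-Lipschitz in $\Gamma^{1/2}$ on bounded sets.

Let $\bar\Gamma(V)$ be the joint covariance of $\Pi_Eg$ and the one-hot label. Its blocks are $I$, $Z(V)$, and $\operatorname{diag}(P)-PP^\top$ on $\mathbf1^\perp$, where $P=(P_j)_j$. It is positive definite at $V^\circ$, because all classes are alive and no nonzero linear function takes finitely many values. So it is uniformly positive definite and Lipschitz on the ball.

We have $\mathbb E\|\Gamma-\bar\Gamma(V)\|^2\lesssim1/m$, and the deviation is $o(1)$ with overwhelming probability. The square root is Lipschitz on uniformly positive definite matrices. Hence, with overwhelming probability, the difference $\Delta^+$ of the two students satisfies
$$\Delta^+=(\Gamma-\Gamma')_{FY}+o(\|\Gamma-\Gamma'\|).\tag{18}$$

Put $\Delta=V-V'$ and $\xi=\|\Gamma-\bar\Gamma(V)\|+\|\Gamma'-\bar\Gamma(V')\|$. Since $Z$ is $C^1$, (18) gives
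$$\|\Delta^+-\Pi_FQ\Delta\|\le\eta\|\Delta\|+C\xi,\qquad\mathbb E\xi^2\lesssim1/m.\tag{19}$$
Here $\eta$ can be made as small as we wish by decreasing $\delta$.

**Step 2: the difference grows.** The operator $Q$ commutes with $\Pi_F$. So $\Pi_FQ$ is positive semidefinite, and its spectrum lies in a finite set independent of $n$. Let $\theta$ be its smallest eigenvalue above $1$.

Write $\Delta=\Delta_>+\Delta_\le$ for the components with eigenvalues above $1$ and at most $1$. Put $\psi(\Delta)=\|\Delta_>\|-\|\Delta_\le\|$. Choose $\eta$ so that $\vartheta=\sqrt{\theta-4\eta}>1$. If $\psi(\Delta)\ge0$, then $\|\Delta\|\le2\|\Delta_>\|$, and (19) gives
$$\psi(\Delta^+)\ge\vartheta^2\psi(\Delta)-2C\xi.$$

Start two coupled lineages at $V_t$, and let $\Delta_i$ be their difference after $i$ steps. Suppose that $\psi(\Delta_1)\ge b/\sqrt m$ for a constant $b$. Then $\psi(\Delta_i)\ge b\vartheta^{i-1}/\sqrt m$ for as long as both stay in the ball, provided that the errors satisfy
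$$2C\xi_{i+1}\le(\vartheta^2-\vartheta)\,b\,\vartheta^{i-1}/\sqrt m\qquad(i\ge1).$$
By Markov's inequality, this proviso fails with conditional probability $O(b^{-2}\sum_i\vartheta^{-2i})$. Fix $b$ so that this is at most $1/2$.

**Step 3: the initial fluctuation.** In the first step the two teachers agree. By (18) and the central limit theorem, $\sqrt m\,\Delta_1$ is asymptotically a mean-zero Gaussian on the centered matrices with columns in $E_F$. Its variance in direction $H$ is
$$2\operatorname{Var}\Big\langle h_{\hat y}-\sum_jP_jh_j,\ g\Big\rangle.$$
Every cell has nonempty interior, so this vanishes only if all the $h_j$ are equal, that is, only if $H=0$. Nondegeneracy is uniform over the ball, by compactness in $E$. Third moments are bounded, so the central limit theorem is uniform too.

The open set $\{\psi>2b\}$ contains a multiple of $H^\circ$. Hence $\Pr[\psi(\Delta_1)\ge b/\sqrt m]$ is bounded below.

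For $i\ge C\log n$ we have $b\vartheta^{i-1}/\sqrt m>2\delta$, which is impossible while both lineages are in the ball. So with probability bounded below, at least one has left by then. Each has the law of the original lineage, which proves the lemma. ∎

### D.3 Proofs of the collapse theorems

Fix $\delta_0>0$. Call generation $t$ *settled* if there is a stable fixed point $V^\circ$ such that:

- $|P_j(V_t)-P_j(V^\circ)|\le\delta_0$ for all $j$;
- if $V^\circ$ has at least three live classes, then every zero column of $V^\circ$ is zero in $V_t$.

**Proposition D.4.** Given $V_1\ne0$, almost all generations are settled.

*Proof.* Represent each $V$ up to rotation by $(V^\top V)^{1/2}$. By (2) and Lemma B.3, the fixed points then form a compact set. To each fixed point assign a radius $\delta(V^\circ)$ so small that the class probabilities vary by at most $\delta_0$ within that distance, and so that Lemmas D.2 and D.3 hold whenever their hypotheses do.

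Choose a finite cover by open balls of radii $\delta(V^\circ)/4$. By Lemma B.3 there is $\eta>0$ such that every $V$ with
$$\tfrac12(\pi k)^{-1/2}\le\|V\|\le2,\qquad\|V-Z(V)\|<\eta$$
is represented in one of these balls. Let $\eta'$ be the minimum of $\eta/2$ and the finitely many numbers $\delta(V^\circ)/2$.

Let $\ell=\lceil C\log n\rceil$ for a large $C$. Let $\mathcal P_t$ be the event that one of the following happens:

1. $\|V_i-V_t\|\ge\eta'$ for some $t<i\le t+\ell$;
2. $V_{t+\ell}$ has fewer nonzero columns than $V_t$.

Suppose that generation $t\in[3,N]$ is not settled, and that the conditions of $\mathcal G$ have held so far. We claim that $\mathcal P_t$ has conditional probability bounded below.

If $\|V_t-Z(V_t)\|\ge\eta$, this follows from (16). Otherwise, by (2) and (16), $V_t$ is represented in one of the balls. Since $\|\Pi_UV_t\|=o(1)$, the polar decomposition of $\Pi_FV_t$ gives a rotated copy $V^\circ$ of its center, with columns in $F$, within distance $\delta(V^\circ)/2$ of $V_t$.

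A fixed point with two live classes is a rotation of the two-class simplex, which is stable. As $t$ is not settled, $V^\circ$ must have at least three live classes. If $V_t$ has an additional nonzero column, apply Lemma D.2. If it has none, then $V^\circ$ is not stable, and Lemma D.3 applies. This proves the claim.

On $\mathcal G$, few of the events $\mathcal P_t$ occur. The first alternative implies
$$\sum_{i=t}^{t+\ell-1}\|V_{i+1}-V_i\|^2\ge\eta'^2/\ell.$$
Each increment belongs to at most $\ell$ such sums. By (17), this alternative occurs for $O(\ell^2)$ values of $t$. The number of nonzero columns never increases, so the second alternative occurs for at most $k\ell$ values.

Since $\mathcal G$ has overwhelming probability, the expected number of unsettled generations is $O(\log^2n)$. Markov's inequality completes the proof. ∎

*Proof of Theorem 3.1(b).* Let $k\ge6$. We claim that the infimum of $\max_jP_j$ over stable fixed points exceeds $1/k$. Otherwise, up to rotation, a sequence of them would converge to a fixed point with all $P_j=1/k$. The derivative $Q$ is continuous there, so the limit would be stable. This contradicts Theorem 3.4(a).

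Write the infimum as $1/k+2\varepsilon_k$, and apply Proposition D.4 with $\delta_0=\varepsilon_k$. Finally, $\operatorname{err}(\hat y_t)\ge P_j(\hat y_t)-1/k$ for every $j$. ∎

*Proof of Theorem 3.2.* Apply Proposition D.4 with $\delta_0=\min(\delta/2,\ 0.0005)$. The first statement follows from Theorem 3.4(b). If $V^\circ$ has two live classes, they receive at least $1-\delta$ of the predictions. Otherwise Theorem 3.4(c) shows that at most $K$ classes are alive.

Each class contributes at most $1/k$ to the accuracy. Taking $\delta=1/k$, the accuracy is at most $\max(K,3)/k=K/k$. ∎
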